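\documentclass[11pt]{llncs}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\usepackage[ruled,noend]{algorithm2e}

\newtheorem{observation}{Observation}
\newcommand{\defn}[1]{\textit{\textbf{#1}}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\LP}{\mathrm{LP}}
\newcommand{\one}{\mathbf{1}}
\begin{document}

\title{Power-efficient Assignment of Multi-resource Virtual Machines: Tight Exponents without Hard Capacities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
We study how to assign virtual machines (VMs) that demand $d\ge2$ resources to physical machines (PMs) so as to minimize power. An active PM consumes a fixed amount plus a superlinear power of its load in each resource. We assume that $d$ is fixed, that PMs have no hard capacity, and that the demands, the average load and the power parameters lie within constant bounds. Subject to this, all PMs may be different. Let $V=\Theta(\OPT)$ be the total demand. We give a deterministic polynomial-time algorithm with additive error $O(\log^2V)$ for $d=2$ and $O(V^{1-2/d}\log^{2/d}V)$ for $d\ge3$. For $d\ge 3$ the exponent $1-2/d$ cannot be lowered unless $\mathrm{P}=\mathrm{NP}$, even for identical PMs. We also obtain a $(1+\epsilon)$-approximation in time $2^{\widetilde O(\epsilon^{-d/2})}$ times a polynomial, and show that the exponent $d/2$ is optimal under the Exponential Time Hypothesis. If a hard capacity is imposed, an error linear in $V$ is NP-hard to avoid already for two resources.
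\end{abstract}

\keywords{Cloud computing, vector scheduling, additive approximation, configuration LP.}

\section{Introduction}

A cloud provider must decide which \defn{physical machine (PM)} runs each \defn{virtual machine (VM)}, and this decision affects its electricity bill. The traditional approach treats it as bin packing and switches on as few PMs as possible. Arjona Aroca, Fern\'andez Anta, Mosteiro, Thraves and Wang~\cite{source} argued for a different objective, because an active PM with load $x$ consumes about $b+x^\alpha$ for some $b>0$ and $\alpha>1$. They called the resulting problem \defn{Virtual Machine Assignment (VMA)}. They showed that it is strongly NP-hard and that, without capacities, it has a polynomial-time approximation scheme (PTAS). Their model has one resource and identical PMs, and they list multiple resources and heterogeneous servers among the issues that separate it from practice.

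This work addresses both issues together. We ask how much power a large data center must waste if its assignment has to be computed in polynomial time. A PTAS makes the wasted fraction smaller than any constant, but does not say how the waste grows with the total demand $V$. For a fixed number $d\ge2$ of resources, bounded parameters and no hard capacities, we show that the answer is $V^{1-2/d}$, up to a factor $V^{o(1)}$ and assuming $\mathrm{P}\ne\mathrm{NP}$. With two resources, such as CPU and memory, the waste is at most polylogarithmic.

The exponent has a geometric explanation. Among $V$ points in a $d$-dimensional cube, a typical point has a neighbor within distance about $V^{-1/d}$. If replacing a VM by a neighbor cost only the \emph{square} of their distance, then replacing all VMs would cost about $V^{1-2/d}$. The obstacle is the first-order term, since two similar VMs may run on PMs with very different marginal powers. One could group VMs by both demand and marginal power, but that doubles the dimension. We show that it is enough to group them by one $d$-dimensional linear combination of these two vectors.

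\medskip\noindent\textbf{Roadmap.}
The rest of this section gives the model, the earlier work and the results. Section~\ref{sec:prelim} collects basic tools. Section~\ref{sec:add} bounds the additive error, and Section~\ref{sec:mult} bounds the running time of approximation schemes. Section~\ref{sec:disc} discusses the assumptions and what remains open.

\subsection{Problem Definition}\label{sec:def}

Fix an integer $d\ge2$ and a constant $\Lambda\ge2$. An instance of \defn{$d$-VMA} has a set $D$ of $n\ge1$ VMs and an explicit list of $m$ PMs. VM $j$ has a nonzero rational \defn{demand} $\ell(j)\in[0,1]^d$. The \defn{load} of a set or multiset $A$ of VMs is $\ell(A)=\sum_{j\in A}\ell(j)$. PM $i$ consumes $f_i(0)=0$ when empty, and
\begin{equation}\label{eq:model}
f_i(L)=b_i+\sum_{k=1}^d\mu_{ik}L_k^{\alpha_{ik}}
\end{equation}
under a load $L\neq0$. The parameters are rational, with $b_i,\mu_{ik}\in[1/\Lambda,\Lambda]$ and $\alpha_{ik}\in[1+1/\Lambda,\Lambda]$. The \defn{volume} of the instance is $V=\max\{2,\|\ell(D)\|_\infty\}$, and we require $m\ge V$.

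The goal is a partition $\pi=(A_1,\dots,A_m)$ of $D$, with empty parts allowed, that minimizes $P(\pi)=\sum_if_i(\ell(A_i))$. The minimum is $\OPT$, and the \defn{additive error} of $\pi$ is $P(\pi)-\OPT$. An unlimited supply of some type of PM is modeled by listing $\max\{n,2\}$ copies of it. Thus $d$-VMA is a multi-resource version of both the $(\cdot,m)$- and the $(\cdot,\cdot)$-VMA problem of~\cite{source}.

Our lower bounds use \defn{symmetric instances}. These have $m=n$ identical PMs that consume $d(\alpha-1)+\sum_kL_k^\alpha$ when active. Here $\alpha>1$ is any fixed rational, and $\Lambda$ is taken large enough to admit these parameters.

Hidden constants depend only on $d$ and $\Lambda$. Logarithms are binary, $\|\cdot\|$ is the Euclidean norm, and $\one=(1,\dots,1)$.

\subsection{Related Work}

For one resource, the PTAS in~\cite{source} comes from the scheme of Alon et al.~\cite{alon}. Jansen, Klein and Verschae~\cite{jkv} reduced the dependence on $\epsilon$ to $2^{\widetilde O(1/\epsilon)}$ for a class of objectives that includes the sum of the $\alpha$-th powers of the loads.

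The closest work to ours is by Chen, Tao and Verschae~\cite{ctv}, who treat that sum for one resource and identical machines. They obtain time $2^{\widetilde O(\sqrt{1/\epsilon})}+n^{O(1)}$, a nearly matching lower bound under the Exponential Time Hypothesis (ETH), and time polynomial in $1/\epsilon$ when $m=\Omega(\epsilon^{-1}\log^2(1/\epsilon))$. They observed that first-order rounding errors can be made to cancel. Their argument sorts the jobs by size and the machines by load, so it is specific to one dimension. Their lower bound combines progression-free sets with chains of link jobs obtained by decomposing a permutation. Our reduction follows that plan, with different gadgets.

For several resources, Chekuri and Khanna~\cite{ck} gave a PTAS for the makespan in fixed dimension. Bansal et al.~\cite{bansal} improved the dependence on $\epsilon$ to $\exp((1/\epsilon)^{O(d\log\log d)})$ and excluded $\exp(o(\lfloor1/\epsilon\rfloor^{d/3}))$ under ETH. Epstein and Tassa gave approximation schemes for more general vector objectives~\cite{et1}, including machine-dependent ones~\cite{et2}. We know of no earlier result that determines the exponent of the additive error, or of the running time, for power objectives with $d\ge2$.

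Additive error has mostly been studied with one resource. Bin packing can be solved with error $O(\log^2\OPT)$~\cite{kk} and even $O(\log\OPT)$~\cite{hr}, while recent preprints show that constant error is NP-hard~\cite{openai,doron}. Additive schemes for the makespan appear in~\cite{buchem,jos}. With two resources, bin packing has no asymptotic PTAS unless $\mathrm{P}=\mathrm{NP}$~\cite{woeginger,ray}.

Our algorithm uses several known ideas. Passing to basic solutions under ever coarser groupings goes back to Karmarkar and Karp~\cite{kk}. The count of fractional machines is the Shapley--Folkman argument~\cite{ae}. Matching two measures through nested cubes is standard in the study of empirical measures~\cite{akt,dss}. The linear combination by which we group VMs is inspired by Minty's parametrization of monotone operators~\cite{minty}.

\subsection{Our Results}

Table~\ref{tab} lists the results. The upper bounds hold for all instances that meet the conditions of Section~\ref{sec:def}. The lower bounds hold for symmetric instances, for every rational $\alpha>1$, and with all demands bounded below by a positive constant.

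The main result is the pair of Theorems~\ref{thm:hard} and~\ref{thm:alg}, which give the exponent $1-2/d$ of the additive error. For $d=2$ this exponent is zero, and we do not determine whether constant error is possible. Theorems~\ref{thm:eth} and~\ref{thm:scheme} give the exponent $d/2$ in the running time of approximation schemes.

\begin{table}[t]
\centering\small
\renewcommand{\arraystretch}{1.5}
\setlength{\tabcolsep}{5pt}
\begin{tabular}{|l|c|c|c|}
\hline
 & $d=2$ & $d\ge3$ & Theorem\\
\hline\hline
Additive error in polynomial time & $O(\log^2V)$ & $O(V^{1-2/d}\log^{2/d}V)$ & \ref{thm:alg}\\
The same, if all $\|\ell(j)\|_\infty\ge1/\Lambda$ & $O(\log V)$ & $O(V^{1-2/d})$ & \ref{thm:alg}\\
\hline
NP-hard additive error & \multicolumn{2}{c|}{$V^{1-2/d}\,2^{-c\sqrt{\log V}}$} & \ref{thm:hard}\\
The same, with a hard capacity & \multicolumn{2}{c|}{$cV$} & \ref{thm:cap}\\
Additive gap of the configuration LP & \multicolumn{2}{c|}{$\Omega(V^{1-2/d})$} & \ref{thm:gap}\\
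\hline\hline
Time for ratio $1+\epsilon$ & \multicolumn{2}{c|}{$2^{O(\epsilon^{-d/2}\log^3(1/\epsilon))}$} & \ref{thm:scheme}\\
Time excluded by ETH, for any $\eta>0$ & \multicolumn{2}{c|}{$2^{O(\epsilon^{-d/2+\eta})}$} & \ref{thm:eth}\\
\hline
\end{tabular}
\smallskip
\caption{Bounds for $d$-VMA with $d$ and $\Lambda$ fixed. Each $c$ is a suitable positive constant. Running times omit a factor polynomial in the input size.}
\label{tab}
\end{table}

\section{Preliminaries}\label{sec:prelim}

An active PM with load $L$ consumes at least $\max\{1,\|L\|_\infty\}/\Lambda$. On the other hand, we may take $\lceil V\rceil$ PMs and give each VM in turn to the one whose load has the smallest $1$-norm. This keeps all these norms at most $2d$. We obtain the following.

\begin{observation}\label{obs:opt}
We have $V/(2\Lambda)\le\OPT=O(V)$. An assignment with power $O(V)$ has $O(V)$ active PMs.
\end{observation}

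For symmetric instances, let $\psi(x)=x^\alpha-\alpha x+\alpha-1$, and call $\Psi(L)=\sum_k\psi(L_k)$ the \defn{excess} of the load $L$. The function $\psi$ is convex, it is strongly convex near $1$, and $\psi(1)=\psi'(1)=0$.

\begin{observation}\label{obs:excess}
In a symmetric instance, $P(\pi)=\alpha\|\ell(D)\|_1+\sum_{i:A_i\ne\emptyset}\Psi(\ell(A_i))$. Moreover, $\psi(x)=\Omega(\min\{(x-1)^2,|x-1|\})$ for $x\ge0$.
\end{observation}

The next lemma shows that very high loads are never useful.

\begin{lemma}\label{lem:move}
There is an integer constant $R\ge3d+1$ with the following property. Let $A,A'$ be multisets of VMs with $\|\ell(A)\|_\infty>R$ and $\|\ell(A')\|_1\le2d$, and let $i,i'$ be PMs. Then some VMs can be moved from $A$ to $A'$ so that $f_i(\ell(A))+f_{i'}(\ell(A'))$ drops by more than $4$ and $\|\ell(A')\|_\infty$ stays at most $R$.
\end{lemma}

\begin{proof}
Let $k$ be a largest coordinate of $\ell(A)$. Sort $A$ by nonincreasing $\ell_k(j)/\|\ell(j)\|_1$, and move the shortest prefix $S$ with $\|\ell(S)\|_1\ge1$. Then $\|\ell(S)\|_1\le d+1$ and $\ell_k(S)\ge1/d$. The power of $A$ drops by at least $(R-d-1)^{1/\Lambda}/(d\Lambda)$. The new load of $A'$ has $1$-norm at most $3d+1$, so its power is at most $\Lambda+d\Lambda(3d+1)^\Lambda$. Any sufficiently large $R$ therefore works.
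\qed
\end{proof}

A \defn{configuration} is a possibly empty multiset $A$ of VMs with $\|\ell(A)\|_\infty\le4R$. Let $A(j)$ be the multiplicity of $j$ in $A$. The \defn{configuration LP} is
\begin{equation}\label{eq:lp}
\min\sum_{i,A}f_i(\ell(A))\,x_{iA}\quad\text{s.t.}\quad\sum_Ax_{iA}=1\ \ \forall i,\qquad\sum_{i,A}A(j)\,x_{iA}=1\ \ \forall j,\qquad x\ge0.
\end{equation}

\begin{corollary}\label{cor:load}
If $\|\ell(D)\|_\infty\le2m$, then optimal assignments and optimal solutions of~\eqref{eq:lp} use only loads $L$ with $\|L\|_\infty\le R$. For the LP this remains true if each cost coefficient is changed by at most $1$.
\end{corollary}

\begin{proof}
By averaging, some set or configuration $A'$ in use, possibly the empty one, has $\|\ell(A')\|_1\le2d$. If another one has a load above $R$, then Lemma~\ref{lem:move} improves the solution. In the LP we apply the move to a small positive amount of the two variables, which involves four cost coefficients.
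\qed
\end{proof}

Finally, we discretize the input. Merging small vectors of similar direction is a known device~\cite{et1,bansal}, but we need a version with small additive error.

\begin{lemma}\label{lem:round}
Let $\delta\in(0,1]$. In time polynomial in the input size and $1/\delta$, one can compute a power of four $M=(V/\delta)^{O(1)}$ and a new set $D'$ of VMs, obtained by merging VMs and increasing demands, such that:
\begin{itemize}
\item $|D'|\le\delta M$ and $\|\ell(D')\|_\infty\le V+1$;
\item every coordinate of every new demand lies in $\{1/M,2/M,\dots,1\}$;
\item the optimum for $D'$ on the same PMs is at most $\OPT+O(\delta)$.
\end{itemize}
Every assignment of $D'$ yields an assignment of $D$ with no greater power.
\end{lemma}

\begin{proof}
Let $\theta=1/\lceil V/\delta\rceil$, $K=(1+1/\theta)^d$ and $\tau=\theta/K$. In this proof the \emph{size} of a vector is its $1$-norm. Group the VMs of size less than $\tau$ by the vector $v$ obtained from $\ell(j)/\|\ell(j)\|_1$ by rounding each coordinate down to a multiple of $\theta$. There are at most $K$ groups. The load $p$ of any subset of the group of $v$ satisfies
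\begin{equation}\label{eq:dir}
\bigl\|\,p-\|p\|_1v\,\bigr\|_1\le d\theta\|p\|_1 .
\end{equation}
Merge each group greedily into bundles of size in $[\tau,2\tau)$ and at most one smaller bundle. At most $dV/\tau+K$ VMs remain.

Take an optimal assignment of $D$ and fix a group. Lay its bundles on a line as consecutive half-open intervals whose lengths are their sizes. Do the same with the shares of the group held by the PMs. Give each bundle to the PM whose interval contains the left endpoint of the bundle. No new PM becomes active, and the size of each share changes by less than $2\tau$. Do this for all groups. By~\eqref{eq:dir} and Observation~\ref{obs:opt}, the changes in the loads have total size at most $O(V)\cdot2K\tau+2d\theta\cdot dV=O(\delta)$.

Now let $M$ be the least power of four with $M\ge(dV/\tau+K)/\delta$, and round each coordinate of each demand up to a positive multiple of $1/M$. This adds at most $\delta$ to the total demand for each resource. By Corollary~\ref{cor:load} all loads remain $O(1)$. On such nonzero loads the $f_i$ are $O(1)$-Lipschitz, so the power has grown by $O(\delta)$. The last claim holds because the $f_i$ are monotone.
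\qed
\end{proof}

\section{Additive Analysis}\label{sec:add}

We begin with the limits on the additive error, and then give an algorithm that nearly meets them.

\subsection{Lower Bounds}

\subsubsection{General Construction}

We use the nearly linear PCP theorem of Dinur~\cite{dinur}, combined with the occurrence reduction of~\cite{py}, in the following form. There are constants $B$ and $\gamma_0>0$ and a polynomial-time map from 3-CNF formulas with $N$ clauses to 3-CNF formulas with $N(\log N)^{O(1)}$ clauses in which each variable occurs at most $B$ times. The map preserves satisfiability. If the input is unsatisfiable, then every truth assignment falsifies at least a fraction $\gamma_0$ of the new clauses.

We first restate this as a problem on graphs. Suppose that each edge $e$ of a multigraph has a vector $\omega_e$ and each vertex $v$ has a target $\theta_v$. An orientation \emph{satisfies} $v$ if the vectors of the edges directed to $v$ add up to $\theta_v$.

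\begin{lemma}\label{lem:orient}
There are constants $\Delta\in\{2,3,\dots\}$ and $\gamma>0$ and a polynomial-time map from 3-CNF formulas with $N$ clauses to bipartite multigraphs $G$ with the following properties. The graph has $\nu\le N(\log N)^{O(1)}$ vertices, degrees between $1$ and $\Delta$, and vectors and targets in $\{-\Delta,\dots,\Delta\}^\Delta$. If the formula is satisfiable, some orientation satisfies all vertices. Otherwise, every orientation leaves at least $\gamma\nu$ vertices unsatisfied.
\end{lemma}

\begin{proof}
Apply the map above. Let $H$ have a vertex for each clause and each occurring variable, and an edge for each occurrence. Color the edges properly with colors $1,\dots,B+2$, and give an edge of color $k$ the unit vector $\mathbf e_k$. At a clause, call every nonempty set of its edges \emph{admissible}. At a variable, the two admissible sets are its positive occurrences and its negative occurrences.

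Let $G$ consist of $H$, a copy $H'$ with the same vectors, and the following new edges. For each vertex $v$ of $H$ and each admissible set $S$ at $v$, join $v$ to its copy $v'$ by an edge with vector $\mathbf e_0-\sum_{e\in S}\omega_e$. Set $\theta_v=\mathbf e_0$, and let $\theta_{v'}$ be the sum of the vectors of all edges at $v'$, minus $\mathbf e_0$. The graph is bipartite, and it meets the stated bounds for a large enough $\Delta$. A vertex $v$ of $H$ is satisfied exactly when it receives one new edge and the edges of $H$ that it receives form the corresponding admissible set.

Given a satisfying truth assignment, direct each edge of $H$ to its clause if the literal is true, and to its variable otherwise. Direct the corresponding new edge to each $v$, and the other new edges to $v'$. Orient $H'$ opposite to $H$. Then $v'$ receives the complement of what $v$ receives, so all vertices are satisfied.

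Conversely, given an orientation, make a variable true exactly when the edges of $H$ that it receives are its negative occurrences. If a clause vertex and all its variable vertices are satisfied, then each edge of $H$ that the clause receives is a true literal. So each unsatisfied vertex accounts for at most $B$ false clauses. Since $\nu$ is at most eight times the number of clauses, we may take $\gamma=\gamma_0/(8B)$.
\qed
\end{proof}

We now subdivide the edges of $G$, so that consecutive points have similar labels. Let
\[
q=\max\{\Delta,2^{\lceil\sqrt{\log\nu}\rceil}\},\qquad T=1+\lceil\log_q\nu\rceil .
\]
A \emph{label} is an element of $\{0,\dots,q-1\}^T$. Give each edge a start label, in which the last $T-1$ digits name its left endpoint and the first digit distinguishes it from the other edges there. Give it an end label in the same way, using its right endpoint. Extend the map from start labels to end labels to a permutation of all labels.

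Any permutation of the labels is a composition of $2T-1$ permutations, the $\tau$-th of which changes only the digit in one position $k_\tau$. This is the routing theorem for Bene\v{s} networks~\cite{benes}, and the decomposition can be found in polynomial time by repeated edge coloring of regular bipartite graphs. Put $k_0=k_{2T}=1$.

For each edge $e$ and each $0\le\tau\le2T-1$ we create a \defn{node} $(e,\tau)$. Its label is the image of the start label of $e$ after $\tau$ steps. A node is determined by $\tau$ and its label. We group the nodes into \defn{gates}, each with a stage and a target.
\begin{itemize}
\item A left vertex $v$ gives the gate $\{(e,0):e\ni v\}$, with stage $0$ and target $\theta_v$.
\item An edge $e$ gives, for each $1\le\tau\le2T-1$, the gate $\{(e,\tau-1),(e,\tau)\}$, with stage $\tau$ and target $\omega_e$.
\item A right vertex $v$ gives the gate $\{(e,2T-1):e\ni v\}$, with stage $2T$ and target $\theta_v$.
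\end{itemize}
Each node is in two gates. The labels in a gate of stage $\tau$ agree outside position $k_\tau$. A node shares a gate with at most $\Delta$ others, so we can color the nodes with $\Delta+1$ colors in such a way that no gate repeats a color.

The \defn{code} of a node $(e,\tau)$ with label $z$ is an integer vector. It consists of $z$, the number $\|z\|^2$, and one block of four coordinates for each color. The block of the node's own color is $(1,\tau,z_{k_\tau},z_{k_{\tau+1}})$, and the other blocks are zero. The squared norm is used as in Behrend's construction~\cite{behrend}.

\begin{lemma}\label{lem:code}
If a multiset of nodes has the same sum of codes as a gate, then it equals that gate.
\end{lemma}

\begin{proof}
Let the gate have stage $\tau$ and $r$ nodes. The blocks show that the multiset has exactly one node of each color in the gate, and no other nodes. They also show that this node and the gate's node of the same color have the same second index and the same digit in position $k_\tau$.

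Delete that digit from all labels. The labels of the gate become a single vector $z$. Those of the multiset become vectors $z^1,\dots,z^r$ with $\sum_hz^h=rz$ and $\sum_h\|z^h\|^2=r\|z\|^2$. It follows that $\sum_h\|z^h-z\|^2=0$. So nodes of the same color have equal labels, and hence they coincide.
\qed
\end{proof}

The codes are short enough to be written into $d$ numbers of magnitude about $\nu^{1/d}$. This gives the main lower bound.

\begin{theorem}\label{thm:hard}
For every $d\ge2$ and rational $\alpha>1$ there is a constant $c$ such that, unless $\mathrm{P}=\mathrm{NP}$, no polynomial-time algorithm has additive error at most $V^{1-2/d}\,2^{-c\sqrt{\log V}}$ on all symmetric instances of $d$-VMA.
\end{theorem}

\begin{proof}
Let $\beta=1/(4\Delta)$. Each VM will have a \emph{base}, which is a multiple of $\beta$, and a \emph{tag}, which is an integer vector. A node $(e,\tau)$ with code $\chi$ gives two VMs of base $\beta$: a \emph{marked} one with tag $(\chi,\omega_e)$ and an \emph{unmarked} one with tag $(\chi,0)$. A gate with $r$ nodes, code sum $\chi$ and target $\theta$ gives one VM of base $1-r\beta\ge3/4$ and tag $(-\chi,-\theta)$.

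A tag has $T$ label coordinates, bounded in absolute value by $\Delta q$, and $O(1)$ other coordinates, bounded by $\Delta Tq^2$. Allot at most $\lceil T/d\rceil$ label coordinates to each resource, and the other coordinates to resource $1$. In each resource, read the allotted coordinates as the signed digits of a mixed-radix integer, using radix $8\Delta X$ for a coordinate with bound $X$. This defines a linear map $\varphi$ into $\mathbb Z^d$. A sum of at most $4\Delta$ tags has every digit smaller in absolute value than its radix, so $\varphi$ maps it to zero only if it is zero.

Let $U$ be the largest product of the radices of one resource, so that $U$ bounds the entries of the image of every tag. Let $Z=4U/\beta^2$. Since $q^T\le q^2\nu$ and $T=O(\sqrt{\log\nu})$,
\[
Z\le(8\Delta^2q)^{\lceil T/d\rceil}(Tq)^{O(1)}\le\nu^{1/d}\,2^{O(\sqrt{\log\nu})}.
\]
The demand of a VM is $\text{base}\cdot\one+\varphi(\text{tag})/Z$. Each of its coordinates is within $\beta^2/4$ of the base, and hence lies in $[\beta/2,1]$. The bases add up to the number of gates, so $V=\Theta(\nu T)$.

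\emph{Case 1: some orientation satisfies all vertices.} Use one PM per gate, holding the VM of that gate. Each node $(e,\tau)$ gives its marked VM to its gate on the side to which $e$ points, and its unmarked VM to its other gate. On each of these PMs the bases add up to $1$ and the tags add up to $0$. So the total excess is zero.

\emph{Case 2: every orientation leaves at least $\gamma\nu$ vertices unsatisfied.} Fix any assignment. Call a gate \emph{served} if, on the PM holding its VM, the bases add up to $1$ and the tags add up to $0$. Such a PM holds no second gate VM. By Lemma~\ref{lem:code}, its other VMs are exactly one from each node of the gate, and the vectors $\omega_e$ of the marked ones add up to the target.

Suppose that all gates containing a node of an edge $e$ are served. The vectors built in Lemma~\ref{lem:orient} are nonzero, so each inner gate of $e$ takes exactly one marked VM. It follows that exactly one of the two end gates takes a marked VM of $e$, and we direct $e$ to that end. We orient the remaining edges arbitrarily. A vertex is then satisfied if all gates along all its edges are served. An unserved gate lies on at most $\Delta$ edges, so at least $\gamma\nu/(2\Delta)$ gates are unserved.

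Now take a PM that holds the VM of an unserved gate, and let $y$ be the sum of its bases. If $y=1$, it holds one gate VM and at most $4\Delta$ VMs in all, and their tags have a nonzero sum. Some coordinate of its load then differs from $1$ by at least $1/Z$, so its excess is $\Omega(1/Z^2)$. If $y\ne1$, then $|y-1|\ge\beta$, which implies $|y-1|\ge\beta y/2$. Each coordinate of the load is within $\beta y/4$ of $y$. The excess is therefore $\Omega(y)$, while the PM holds at most $4y/3$ gate VMs. Summing over the PMs, the total excess is
\begin{equation}\label{eq:gap}
\Omega(\nu/Z^2)\ \ge\ V^{1-2/d}\,2^{-O(\sqrt{\log V})}.
\end{equation}

By Observation~\ref{obs:excess}, for $c$ large enough an algorithm with the stated error distinguishes the two cases. By Lemma~\ref{lem:orient}, it decides satisfiability.
\qed
\end{proof}

\subsubsection{Special Constructions for Capacities and for the LP}

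Under a hard capacity, a small mismatch can cost a constant amount of power. To show this we use two opposite coordinates, as Woeginger~\cite{woeginger} did for vector packing.

\begin{theorem}\label{thm:cap}
Let $d\ge2$, let $\alpha>1$ be rational, and require every PM to have load at most $1$ in each resource. There is a constant $c>0$ such that, unless $\mathrm{P}=\mathrm{NP}$, no polynomial-time algorithm has additive error at most $cV$ on all symmetric instances of this capacitated problem.
\end{theorem}

\begin{proof}
Repeat the construction with $q=\max\{\Delta,\nu\}$ and $T=2$, so that $V=\Theta(\nu)$. Encode the whole tag in the first coordinate of $\varphi$, let the second coordinate be the negative of the first, and let any others be zero. Case~1 is unchanged, and its assignment respects the capacity. In Case~2, a PM whose bases add up to $1$ respects the capacity only if its tags add up to zero. So every unserved gate is on a PM with $y\ne1$, and the total excess is $\Omega(\nu)=\Omega(V)$.
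\qed
\end{proof}

We return to the problem without capacities. Against the configuration LP, the lower bound holds without the factor $2^{-c\sqrt{\log V}}$.

\begin{theorem}\label{thm:gap}
For every $d\ge2$ and rational $\alpha>1$ there are symmetric instances with arbitrarily large $V$ and all demands in $[1/5,1/3]^d$ on which $\OPT$ exceeds the value of~\eqref{eq:lp} by $\Omega(V^{1-2/d})$.
\end{theorem}

\begin{proof}
We start with a gadget of $16$ elements of four kinds, modeled on the reduction to 4-Partition in~\cite{gj}. Each $t\in\{000,011,101,110\}$ gives an element of kind $0$ with vector $(-t_1,-t_2,-t_3,0)$. For each kind $k\in\{1,2,3\}$, each pair $(v,\phi)\in\{0,1\}^2$ gives an element. Its vector has $v$ in coordinate $k$, has $\phi$ (if $k\le2$) or $-2\phi$ (if $k=3$) in coordinate $4$, and is zero elsewhere. Read each vector as the signed decimal digits of an integer $e$.

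A quadruple with one element of each kind has sum zero exactly when its three values $v$ spell $t$ and its three values $\phi$ agree. Call these eight quadruples \emph{exact}. Each element is in two of them. However, exact quadruples cannot partition the gadget. Two parts would have $\phi=0$, and their strings $t$ would agree in some position, so they would share an element.

Let $c_0$ and $c_1$ be small positive rational constants. Take a rational $\rho\in(0,c_0]$, and put $\eta=c_1\rho$ and $\mathcal U=\rho\mathbb Z^d\cap[0,c_0]^d$. Let
\[
(\beta_0,\beta_1,\beta_2,\beta_3)=(0.219,\,0.251,\,0.255,\,0.275),\qquad(\lambda_0,\lambda_1,\lambda_2,\lambda_3)=(4,-1,-1,-1).
\]
The only multiset of the $\beta_k$ with sum $1$ contains each of them once. For each $u\in\mathcal U$ we make a copy of the gadget. In it, an element of kind $k$ with integer $e$ becomes a VM with
\[
\text{demand }(\beta_k+\eta e)\one+\lambda_ku\qquad\text{and price }\lambda_k\Phi(u)+\eta e\,\nabla\Phi(u)\cdot\one,
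\]
where $\Phi(u)=\Psi(\one+u)$. Then $V=\Theta(|\mathcal U|)=\Theta(\rho^{-d})$.

For a nonempty set $A$, let $r(A)$ be its excess minus its total price. By Observation~\ref{obs:excess}, the power of an assignment is a fixed number plus the sum of $r$ over its nonempty parts. The same holds for LP solutions supported on sets. An exact quadruple in the copy at $u$ has load $\one+u$ and $r=0$. Giving each of these quadruples weight $1/2$ on a PM of its own yields an LP solution in which $r$ sums to zero. We claim that every other nonempty set has $r(A)=\Omega(\eta^2|A|)$.

\emph{Case 1: the $\beta_k$ of the VMs in $A$ do not add up to $1$.} Their sum then differs from $1$ by $\Omega(|A|)$. The other terms of the load, and the total price, are $O(c_0|A|)$. For small $c_0$ we get $r(A)=\Omega(|A|)$.

\emph{Case 2: $A$ has one VM of each kind.} Let these VMs have points $u_0,\dots,u_3$ and integers $e_0,\dots,e_3$. Put $E=\sum_ke_k$, $\bar u=4u_0-u_1-u_2-u_3$ and $S=\max_k\|u_k-u_0\|$. The excess of $A$ is $\Phi(\bar u+\eta E\one)$. Near the origin $\Phi$ is strongly convex and has a Lipschitz gradient. Also, $u_0$ is the average of $\bar u,u_1,u_2,u_3$. Hence
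\begin{align*}
r(A)&\ge\Phi(\bar u)+\sum_{k=1}^3\Phi(u_k)-4\Phi(u_0)+\eta\sum_{k=0}^3e_k\bigl(\nabla\Phi(\bar u)-\nabla\Phi(u_k)\bigr)\cdot\one+\Omega(\eta^2E^2)\\
&\ge\Omega(S^2)-O(\eta S)+\Omega(\eta^2E^2).
\end{align*}
If $S>0$, then $S\ge\rho$, and for small $c_1$ the right side is $\Omega(\rho^2)$. If $S=0$, then $E$ is a nonzero integer, because $A$ is not exact. This proves the claim.

In any assignment, each copy of the gadget has a VM outside the exact quadruples. So $r$ sums to $\Omega(\eta^2|\mathcal U|)=\Omega(V^{1-2/d})$.
\qed
\end{proof}

\subsection{Upper Bounds}

We now round the configuration LP. Apply Lemma~\ref{lem:round} with $\delta=1$, and from here on write $D$ for the new set of VMs. Then $M=V^{O(1)}$, $|D|\le M$ and $\|\ell(D)\|_\infty\le V+1\le2m$.

\subsubsection{Solving the LP}

The load of a nonempty configuration is a point of $(0,4R]^d$ whose coordinates are multiples of $1/M$. For each such point $L$ and each PM $i$, compute a rational $F_i(L)\ge0$ within $1/M^2$ of $f_i(L)$, and a rational vector $g_i(L)$ within $1/M^2$ of $\nabla f_i(L)$ in each coordinate. Put $F_i(0)=0$. The entries of $g_i(L)$ are $O(1)$. Moreover, there is an integer constant $\kappa\ge1$ such that any two of these points with $L'\ge L/4$ satisfy
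\begin{equation}\label{eq:smooth}
F_i(L')\le F_i(L)+g_i(L)\cdot(L'-L)+\frac\kappa4\sum_k\frac{(L'_k-L_k)^2}{L_k}.
\end{equation}
For $f_i$ and $\nabla f_i$ this is Taylor's theorem, since $\xi^{\alpha_{ik}-2}=O(1/L_k)$ for $\xi\in[L_k/4,4R]$. For $L'\neq L$ the approximations add at most $(2+\|L'-L\|_1)/M^2\le3\|L'-L\|^2$, which a larger $\kappa$ absorbs.

Consider~\eqref{eq:lp} with $F_i$ in place of $f_i$, and let $\LP$ be its value. It can be solved in polynomial time through an arc-flow formulation~\cite{vdc}. Each PM $i$ gets an acyclic graph on the grid points of $[0,4R]^d$, with an arc from $L$ to $L+\ell(j)$ for each VM $j$. The PM sends one unit of flow from the origin and pays $F_i(L)$ per unit that stops at $L$. The arcs of each VM must carry one unit in total. A path decomposition of an optimal flow is an optimal solution $x$ with polynomial support.

By Corollary~\ref{cor:load} and Lemma~\ref{lem:round}, $x$ uses only loads of at most $R$ in each resource, and
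\begin{equation}\label{eq:lpopt}
\LP\le\OPT+O(1).
\end{equation}
For the analysis, fix an optimal dual solution with values $\zeta_i$ for the PMs and $y_j$ for the VMs. Thus $\LP=\sum_i\zeta_i+\sum_jy_j$, and every configuration $A$ satisfies
\begin{equation}\label{eq:dual}
\zeta_i+\sum_jA(j)\,y_j\le F_i(\ell(A)),\qquad\text{with equality if }x_{iA}>0.
\end{equation}

\subsubsection{Replacing VMs}

The \defn{class} of VM $j$ is the vector $s=(s_1,\dots,s_d)$ of powers of four with $s_k/4<\ell_k(j)\le s_k$. Its \defn{weight} is $w=\max_ks_k$. A configuration used by $x$ has total weight at most $4dR$, and $D$ has total weight $O(V)$.

For each pair $(i,A)$ with $x_{iA}>0$, every member of $A$, counted with multiplicity, defines a \defn{slot} $\sigma$. We write $j_\sigma$ for its VM, and the slot inherits the class $s$ and the weight of $j_\sigma$. The \defn{mass} of $\sigma$ is $x_\sigma=x_{iA}$. The slots of each VM have total mass $1$. Define the rescaled demand and the rescaled marginal power by
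\[
a(j)=\bigl(\ell_k(j)/\sqrt{s_k}\bigr)_{k=1}^d,\qquad h_\sigma=\bigl(g_i(\ell(A))_k\sqrt{s_k}\bigr)_{k=1}^d .
\]
Both are rational, and their $k$-th coordinates are $O(\sqrt{s_k})$. For a VM $j$ in the class of $\sigma$, let
\[
c(\sigma,j)=h_\sigma\cdot\bigl(a(j)-a(j_\sigma)\bigr)+\kappa\,\|a(j)-a(j_\sigma)\|^2 .
\]
Note that $|c(\sigma,j)|=O(w)$, where $w$ is the weight of $\sigma$. The next lemma shows that these numbers bound the effect of any set of simultaneous replacements.

\begin{lemma}\label{lem:swap}
Let $x_{iA}>0$, and obtain $A'$ by putting into each slot $\sigma$ of $(i,A)$ a VM $j'_\sigma$ of the same class. Then $A'$ is a configuration, and $F_i(\ell(A'))\le F_i(\ell(A))+\sum_\sigma c(\sigma,j'_\sigma)$.
\end{lemma}

\begin{proof}
We may assume that $A$ is nonempty. Let $L=\ell(A)$ and $L'=\ell(A')$. Classes are preserved, so $L/4\le L'\le4L$. Hence $A'$ is a configuration and~\eqref{eq:smooth} applies. Its linear term equals $\sum_\sigma h_\sigma\cdot(a(j'_\sigma)-a(j_\sigma))$. Let $s^\sigma$ be the class of $\sigma$. By the Cauchy--Schwarz inequality,
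\[
(L'_k-L_k)^2\le\Bigl(\sum_\sigma s^\sigma_k\Bigr)\sum_\sigma\bigl(a_k(j'_\sigma)-a_k(j_\sigma)\bigr)^2 .
\]
Since $\sum_\sigma s^\sigma_k\le4L_k$, the quadratic term of~\eqref{eq:smooth} is at most $\kappa\sum_\sigma\|a(j'_\sigma)-a(j_\sigma)\|^2$.
\qed
\end{proof}

The central definition is the \defn{position} of a slot,
\[
u_\sigma=3\kappa\,a(j_\sigma)-h_\sigma\in\mathbb R^d .
\]
Apart from a difference of dual values, a replacement costs at most the squared distance between two positions. This holds even when the two slots are on PMs with different power functions.

\begin{lemma}\label{lem:key}
For any two slots $\sigma,\sigma'$ of the same class,
\[
y_{j_{\sigma'}}-y_{j_\sigma}\ \le\ c(\sigma,j_{\sigma'})\ \le\ y_{j_{\sigma'}}-y_{j_\sigma}+\|u_\sigma-u_{\sigma'}\|^2 .
\]
\end{lemma}

\begin{proof}
Let $\sigma$ belong to $(i,A)$, and obtain $A'$ by putting $j_{\sigma'}$ into $\sigma$ and leaving the other slots unchanged. Constraint~\eqref{eq:dual} is tight for $A$ and holds for $A'$. So $y_{j_{\sigma'}}-y_{j_\sigma}\le F_i(\ell(A'))-F_i(\ell(A))$, and Lemma~\ref{lem:swap} gives the left inequality.

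Now let $v=a(j_{\sigma'})-a(j_\sigma)$. From the definitions,
\begin{align*}
c(\sigma,j_{\sigma'})+c(\sigma',j_\sigma)&=(h_\sigma-h_{\sigma'})\cdot v+2\kappa\|v\|^2\\
&=(u_{\sigma'}-u_\sigma)\cdot v-\kappa\|v\|^2\ \le\ \frac{\|u_{\sigma'}-u_\sigma\|^2}{4\kappa}.
\end{align*}
The left inequality with the two slots exchanged says that $c(\sigma',j_\sigma)\ge y_{j_\sigma}-y_{j_{\sigma'}}$. Subtracting it gives the right inequality.
\qed
\end{proof}

\subsubsection{Rounding}

Let $r\ge0$ be an integer. For each class, of weight $w$ say, partition $\mathbb R^d$ into the cubes $2^{-r}\sqrt w\,(z+[0,1)^d)$ with $z\in\mathbb Z^d$. A \defn{cell} of level $r$ is a nonempty set consisting of all slots of one class whose positions lie in one such cube. Each cell of level $r$ is a union of cells of level $r+1$. Two slots in the same cell of level $r$ satisfy
\begin{equation}\label{eq:diam}
\|u_\sigma-u_{\sigma'}\|^2\le d\,4^{-r}w .
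\end{equation}
Let $N_r$ be the number of cells of level $r$. Let $t=1+\log_4M=O(\log V)$ be the number of possible values of each $s_k$, and let $t_0\le t$ be the number of distinct weights that occur.

\begin{lemma}\label{lem:cells}
$N_r=O\bigl(t_0(2^{dr}+2^rt^{d-1})\bigr)$.
\end{lemma}

\begin{proof}
The $k$-th coordinate of a position is $O(\sqrt{s_k})$ in absolute value. So class $s$ has at most $\prod_kO(1+2^r\sqrt{s_k/w})$ cells of level $r$. Fix the weight $w$ and a coordinate in which it is attained, which can be done in at most $dt_0$ ways. In each other coordinate, $\sqrt{s_k/w}=2^{-p}$ for an integer $0\le p<t$. These classes together have
\[
O(2^r)\Bigl(\sum_{p=0}^{t-1}O(1+2^{r-p})\Bigr)^{d-1}=O\bigl(2^r(t+2^r)^{d-1}\bigr)
\]
cells, and the bound follows.
\qed
\end{proof}

For a vector $x'$ whose support is contained in that of $x$, we define the masses $x'_\sigma$ as we did for $x$, and write $x'(Q)=\sum_{\sigma\in Q}x'_\sigma$. We say that $x'$ \defn{splits} a PM if it uses more than one configuration for it. Algorithm~\ref{alg} reduces the number of split PMs while preserving the masses of coarser and coarser cells.

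\begin{algorithm}[t]
Compute $x$ and its slots; set $r^*=\lceil\log_4V\rceil$ and $x^{r^*+1}=x$\;
\For{$r=r^*,r^*-1,\dots,0$}{
let $x^r$ be a vertex of the polytope of all $x'\ge0$ with support contained in that of $x^{r+1}$, with $\sum_Ax'_{iA}=1$ for each PM $i$, and with $x'(Q)=x(Q)$ for each cell $Q$ of level $r$\;
}
Call a slot $\sigma$ \emph{open} if $x^0_\sigma=1$\;
Match all open slots to distinct VMs of their classes, minimizing the sum of the costs $c(\sigma,j)$\;
Assign each matched VM to the PM of its slot\;
Assign each remaining VM in turn to a PM of least current total weight among those split by $x^0$\;
\caption{Offline algorithm for $d$-VMA, run on the output of Lemma~\ref{lem:round}.}
\label{alg}
\end{algorithm}

The polytope of step $r$ contains $x^{r+1}$, so it is nonempty. The vector $x^0$ need not cover each VM once, but its mass can be moved cheaply to that of $x$.

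\begin{lemma}\label{lem:transport}
The vector $x^0$ splits at most $N_0$ PMs. Moreover, there are numbers $\lambda(\sigma,\sigma')\ge0$, nonzero only for slots of the same class, such that $\sum_{\sigma'}\lambda(\sigma,\sigma')=x^0_\sigma$, $\sum_\sigma\lambda(\sigma,\sigma')=x_{\sigma'}$, and
\[
W:=\sum_{\sigma,\sigma'}\lambda(\sigma,\sigma')\,\|u_\sigma-u_{\sigma'}\|^2=O\Bigl(1+\sum_{r=1}^{r^*}4^{-r}\min\{V,N_r\}\Bigr).
\]
\end{lemma}

\begin{proof}
The polytope of step $r$ has $m+N_r$ equations, so $x^r$ has at most $m+N_r$ positive entries. Each PM has at least one, so $x^r$ splits at most $N_r$ PMs. A PM that is not split keeps its configuration in all later steps. Thus $x^0$ and $x^r$ differ on at most $N_r$ PMs.

Let $w(Q)$ be the common weight of the slots in a cell $Q$, and put
\[
E_r=\sum_{Q\text{ of level }r}w(Q)\,|x^0(Q)-x(Q)|\qquad(0\le r\le r^*).
\]
Clearly $E_0=0$. In particular, the total weighted mass is the same under $x^0$ and $x$. It equals the total weight of $D$, which is $O(V)$, so $E_r=O(V)$. Also $x(Q)=x^r(Q)$ at level $r$, and each configuration in use has weight at most $4dR$, so $E_r\le8dRN_r$.

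We construct $\lambda$ by going through the levels $r=r^*,\dots,0$. In each cell, we pair as much of the still unpaired mass of $x^0$ as possible with still unpaired mass of $x$. After level $r$, the unpaired mass in a cell $Q$ of that level is $|x^0(Q)-x(Q)|$. So nothing is left after level $0$. The weighted mass paired at level $r^*$ is $O(V)$, and that paired at a level $r<r^*$ is at most $E_{r+1}$. By~\eqref{eq:diam},
\[
W\le d\,4^{-r^*}O(V)+d\sum_{r=0}^{r^*-1}4^{-r}E_{r+1},
\]
which is the claimed bound.
\qed
\end{proof}

We can now prove the main upper bound.

\begin{theorem}\label{thm:alg}
For fixed $d\ge2$ and $\Lambda$, there is a deterministic polynomial-time algorithm for $d$-VMA, as defined in Section~\ref{sec:def}, with additive error
\[
O(\log^2V)\ \text{ if }d=2,\qquad\qquad O\bigl(V^{1-2/d}\log^{2/d}V\bigr)\ \text{ if }d\ge3 .
\]
If every VM has $\|\ell(j)\|_\infty\ge1/\Lambda$, the error is $O(\log V)$ and $O(V^{1-2/d})$, respectively.
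\end{theorem}

\begin{proof}
We analyze Algorithm~\ref{alg}. It solves $O(\log V)$ linear programs and one matching problem, all of polynomial size.

Multiply the right inequality of Lemma~\ref{lem:key} by $\lambda(\sigma,\sigma')$ and sum. The slots of each VM have mass $1$ under $x$, and~\eqref{eq:dual} is tight on the support of $x^0$. Hence
\[
\sum_{\sigma,\sigma'}\lambda(\sigma,\sigma')\,c(\sigma,j_{\sigma'})\le\sum_jy_j-\sum_{i,A}x^0_{iA}\bigl(F_i(\ell(A))-\zeta_i\bigr)+W,
\]
which rearranges to
\[
\sum_{i,A}x^0_{iA}F_i(\ell(A))+\sum_{\sigma,\sigma'}\lambda(\sigma,\sigma')\,c(\sigma,j_{\sigma'})\le\LP+W .
\]
We remove from the left side the terms in which $i$, or the PM of $\sigma$, is split by $x^0$. The removed values $F_i$ are nonnegative. The removed terms with $c$ have total absolute value $O(N_0)$, because $|c(\sigma,j)|=O(w)$ and each PM carries weighted mass $O(1)$. Writing $A^0_i$ for the configuration of an unsplit PM $i$, we get
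\begin{equation}\label{eq:main}
\sum_{i\text{ unsplit}}F_i(\ell(A^0_i))+\sum_{\sigma\text{ open}}\ \sum_{\sigma'}\lambda(\sigma,\sigma')\,c(\sigma,j_{\sigma'})\le\LP+W+O(N_0).
\end{equation}

For an open slot $\sigma$ and a VM $j$, give the pair $(\sigma,j)$ the value $\sum_{\sigma':j_{\sigma'}=j}\lambda(\sigma,\sigma')$. This is a fractional matching that respects classes, covers each open slot exactly once, and uses each VM at most once. The bipartite matching polytope is integral. So the matching sought by the algorithm exists, and its cost is at most the double sum in~\eqref{eq:main}. By Lemma~\ref{lem:swap}, the unsplit PMs end with total $F$-value at most $\LP+W+O(N_0)$. At most $|D|\le M$ of them are active, so their true power is larger by at most $1$.

The matched VMs have the same total weight as the open slots. So the total weight of the remaining VMs equals the weighted mass that $x^0$ puts on split PMs, which is at most $4dR$ per split PM. The last step therefore gives each split PM weight at most $4dR+1$. The weight of a VM bounds each coordinate of its demand, so these PMs consume $O(N_0)$ in total.

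By~\eqref{eq:lpopt} and Lemmas~\ref{lem:cells} and~\ref{lem:transport}, the additive error is
\[
O(1+N_0+W)=O\Bigl(t_0t^{d-1}+\sum_{r=0}^{r^*}4^{-r}\min\{V,\,t_02^{dr}\}\Bigr).
\]

\emph{Case 1: $d=2$.} Each term of the sum is at most $t_0$, so the error is $O(t_0\log V)$.

\emph{Case 2: $d\ge3$.} The terms increase geometrically until $2^r$ reaches $(V/t_0)^{1/d}$, and then decrease geometrically. Their sum is $O(t_0^{2/d}V^{1-2/d})$. This also dominates $t_0t^{d-1}=O(\log^dV)$.

In general $t_0=O(\log V)$. If all original VMs have $\|\ell(j)\|_\infty\ge1/\Lambda$, then all weights lie in $[1/\Lambda,1]$ and $t_0=O(1)$. Finally, Lemma~\ref{lem:round} turns the result into an assignment of the original VMs at no extra cost.
\qed
\end{proof}

For $d\ge3$, Theorem~\ref{thm:gap} shows that the bound $O(V^{1-2/d})$ is the best that can be proved against the configuration LP, up to a constant factor.

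\section{Multiplicative Analysis}\label{sec:mult}

The two main results of Section~\ref{sec:add} also determine how the time needed for a ratio of $1+\epsilon$ depends on $\epsilon$.

\subsection{Lower Bound}

By the sparsification lemma~\cite{ipz}, ETH implies that the satisfiability of 3-CNF formulas with $N$ clauses cannot be decided in time $2^{o(N)}$.

\begin{theorem}\label{thm:eth}
Assume ETH, and fix $d\ge2$, a rational $\alpha>1$ and $\eta>0$. No algorithm, given a symmetric instance of $d$-VMA and $\epsilon\in(0,1/2]$, finds a $(1+\epsilon)$-approximation in time $2^{O(\epsilon^{-d/2+\eta})}$ times a polynomial in the input size.
\end{theorem}

\begin{proof}
We may assume that $\eta<d/2$. Take the instance built in the proof of Theorem~\ref{thm:hard}. If the formula is satisfiable, then $\OPT=\alpha\|\ell(D)\|_1=O(\nu T)$. Otherwise, by~\eqref{eq:gap}, $\OPT$ exceeds $\alpha\|\ell(D)\|_1$ by $\Omega(\nu/Z^2)$. So the two cases are distinguished by a $(1+\epsilon)$-approximation with $1/\epsilon=O(TZ^2)\le\nu^{2/d+o(1)}$. Since $\nu\le N(\log N)^{O(1)}$, the algorithm would decide satisfiability in time $2^{N^{1-2\eta/d+o(1)}}=2^{o(N)}$.
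\qed
\end{proof}

\subsection{Upper Bound}

Large instances are handled by Algorithm~\ref{alg}, and small ones by enumerating loads.

\begin{theorem}\label{thm:scheme}
For fixed $d\ge2$ and $\Lambda$, and any $\epsilon\in(0,1/2]$, a $(1+\epsilon)$-approximation for $d$-VMA can be computed deterministically in time $2^{O(\epsilon^{-d/2}\log^3(1/\epsilon))}$ times a polynomial in the input size.
\end{theorem}

\begin{proof}
There is a threshold $V_0=O(\epsilon^{-d/2}\log^2(1/\epsilon))$ such that, for $V>V_0$, the error in Theorem~\ref{thm:alg} is at most $\epsilon V/(2\Lambda)\le\epsilon\,\OPT$.

For $V\le V_0$, apply Lemma~\ref{lem:round} with $\delta$ a small constant multiple of $\epsilon$. By Observation~\ref{obs:opt}, an optimal assignment of the new VMs has at most $p$ active PMs, for a known bound $p=O(V)$. Adding the VMs one at a time, dynamic programming lists all $p$-tuples of loads that arise from a partition into $p$ possibly empty parts, with one partition for each tuple. The number of tuples at any step is at most
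\[
((V+1)M+1)^{dp}=2^{O(V\log(V/\epsilon))}\le2^{O(\epsilon^{-d/2}\log^3(1/\epsilon))}.
\]
For each tuple with at most $m$ nonzero loads, find a minimum-cost matching of these loads to distinct PMs, evaluating each power to within $\delta/p$. The best assignment found has power at most $\OPT+O(\delta)$. Since $\OPT\ge1/\Lambda$, this is at most $(1+\epsilon)\OPT$.
\qed
\end{proof}

\section{Discussion}\label{sec:disc}

We comment here on the assumptions of the model and on the gaps that remain.

\textbf{Heterogeneous servers.} The upper bounds allow every PM to have its own parameters, and the lower bounds use identical PMs. So heterogeneity within constant bounds does not change either exponent. The hidden constants and the degree of the polynomial running time are large, and we have not optimized them. We prove nothing for parameters that vary over unbounded ranges.

\textbf{Capacities and consolidation.} Algorithm~\ref{alg} never loads a resource beyond the constant $4dR+1$, so Theorem~\ref{thm:alg} also holds under any capacity at least that large. In contrast, Theorem~\ref{thm:cap} shows that a capacity equal to the most efficient load forces a linear error unless $\mathrm{P}=\mathrm{NP}$. Arjona Aroca et al.~\cite{source} argued that filling PMs to capacity can waste energy. These two results show that ample headroom also makes the optimum easier to approach.

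\textbf{Two resources.} For $d=2$ the error is $O(\log^2V)$, while our integrality gap is only a constant and our hardness bound tends to zero. Whether constant additive error can be achieved in polynomial time is open. For $d\ge3$, the upper and lower bounds differ by a factor $2^{O(\sqrt{\log V})}$.

\section{Conclusions}

We have studied the assignment of VMs with a fixed number $d\ge2$ of resources to heterogeneous PMs without hard capacities, with demands, average load and power parameters within constant bounds. Polynomial time suffices for an additive error of $V^{1-2/d}$ times a polylogarithmic factor, and for $d\ge3$ no smaller exponent is possible unless $\mathrm{P}=\mathrm{NP}$. Under ETH, the best dependence of an approximation scheme on its accuracy is $2^{(1/\epsilon)^{d/2\pm o(1)}}$. Both upper bounds rest on Lemma~\ref{lem:key}, which turns the rounding of the configuration LP into a transport problem with squared distances in $d$ dimensions.

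\begin{thebibliography}{99}

\bibitem{akt} M.~Ajtai, J.~Koml\'os, and G.~Tusn\'ady. On optimal matchings. \emph{Combinatorica}, 4, 1984.

\bibitem{alon} N.~Alon, Y.~Azar, G.~J. Woeginger, and T.~Yadid. Approximation schemes for scheduling on parallel machines. \emph{Journal of Scheduling}, 1, 1998.

\bibitem{source} J.~Arjona Aroca, A.~Fern\'andez Anta, M.~A. Mosteiro, C.~Thraves, and L.~Wang. Power-efficient assignment of virtual machines to physical machines. arXiv preprint, April 2013.

\bibitem{ae} J.-P. Aubin and I.~Ekeland. Estimates of the duality gap in nonconvex optimization. \emph{Mathematics of Operations Research}, 1, 1976.

\bibitem{bansal} N.~Bansal, T.~Oosterwijk, T.~Vredeveld, and R.~van der Zwaan. Approximating vector scheduling: almost matching upper and lower bounds. \emph{Algorithmica}, 76, 2016.

\bibitem{behrend} F.~A. Behrend. On sets of integers which contain no three terms in arithmetical progression. \emph{Proc. National Academy of Sciences}, 32, 1946.

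\bibitem{benes} V.~E. Bene\v{s}. \emph{Mathematical Theory of Connecting Networks and Telephone Traffic}. Academic Press, 1965.

\bibitem{buchem} M.~Buchem, L.~Rohwedder, T.~Vredeveld, and A.~Wiese. Additive approximation schemes for load balancing problems. arXiv:2007.09333, 2020.

\bibitem{ck} C.~Chekuri and S.~Khanna. On multidimensional packing problems. \emph{SIAM Journal on Computing}, 33, 2004.

\bibitem{ctv} L.~Chen, L.~Tao, and J.~Verschae. Tight running times for minimum $\ell_q$-norm load balancing: beyond exponential dependencies on $1/\epsilon$. arXiv:2107.06261, 2021.

\bibitem{dss} S.~Dereich, M.~Scheutzow, and R.~Schottstedt. Constructive quantization: approximation by empirical measures. \emph{Annales de l'Institut Henri Poincar\'e, Probabilit\'es et Statistiques}, 49, 2013.

\bibitem{dinur} I.~Dinur. The PCP theorem by gap amplification. \emph{Journal of the ACM}, 54, 2007.

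\bibitem{doron} I.~Doron-Arad. Additive $\Omega(\log^*\mathrm{OPT})$ gap for bin packing with three items per bin. arXiv:2611.09447, 2026.

\bibitem{et1} L.~Epstein and T.~Tassa. Vector assignment problems: a general framework. \emph{Journal of Algorithms}, 48, 2003.

\bibitem{et2} L.~Epstein and T.~Tassa. Vector assignment schemes for asymmetric settings. \emph{Acta Informatica}, 42, 2006.

\bibitem{gj} M.~R. Garey and D.~S. Johnson. \emph{Computers and Intractability}. Freeman, 1979.

\bibitem{hr} R.~Hoberg and T.~Rothvoss. A logarithmic additive integrality gap for bin packing. In \emph{Proc. SODA}, 2017.

\bibitem{ipz} R.~Impagliazzo, R.~Paturi, and F.~Zane. Which problems have strongly exponential complexity? \emph{Journal of Computer and System Sciences}, 63, 2001.

\bibitem{jkv} K.~Jansen, K.-M. Klein, and J.~Verschae. Closing the gap for makespan scheduling via sparsification techniques. arXiv:1604.07153, 2016.

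\bibitem{jos} K.~Jansen, F.~Ohnesorge, and B.~Schumacher. A constructive FPT algorithm for integer cone optimization with convex costs. arXiv:2609.31328, 2026.

\bibitem{kk} N.~Karmarkar and R.~M. Karp. An efficient approximation scheme for the one-dimensional bin-packing problem. In \emph{Proc. FOCS}, 1982.

\bibitem{minty} G.~J. Minty. Monotone (nonlinear) operators in Hilbert space. \emph{Duke Mathematical Journal}, 29, 1962.

\bibitem{openai} OpenAI. Additive hardness and unbounded configuration gaps in bin packing. Preprint, \texttt{github.com/openai/math}, 2026.

\bibitem{py} C.~H. Papadimitriou and M.~Yannakakis. Optimization, approximation, and complexity classes. \emph{Journal of Computer and System Sciences}, 43, 1991.

\bibitem{ray} A.~Ray. There is no APTAS for 2-dimensional vector bin packing: revisited. \emph{Information Processing Letters}, 183, 2024.

\bibitem{vdc} J.~M. Val\'erio de Carvalho. Exact solution of bin-packing problems using column generation and branch-and-bound. \emph{Annals of Operations Research}, 86, 1999.

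\bibitem{woeginger} G.~J. Woeginger. There is no asymptotic PTAS for two-dimensional vector packing. \emph{Information Processing Letters}, 64, 1997.

\end{thebibliography}

\end{document}
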